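# Online Learning to Rank from Click Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the factored click model with linear attractiveness, regret of order $\sqrt{dT}$ is possible when the learner sees which positions were clicked. We ask what happens when it sees only how many were clicked. For large item sets and $K\ge2$ positions, the minimax regret becomes $\sqrt d\,T^{1-1/(2K)}$, up to logarithms and factors depending on $K$. If the learner may also show shorter lists, it is $d^{\beta}T^{1-\beta}$ with $\beta=(2^K-1)/(3\cdot2^K-4)$. The exponents of $T$ are then $5/8,\ 13/20,\ 29/44,\dots$, increasing to $2/3$.

## 1 Introduction

In each of $T$ rounds a ranker displays $K$ of $L$ items and earns one unit per click. Li, Lattimore and Szepesvári (2019) model a click probability as the product of an examination probability and an attractiveness. The first is an almost arbitrary function of the items placed above, and the second is linear in $d$ features. The regret bound for their algorithm, RecurRank, depends only logarithmically on $L$.

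RecurRank needs to know where each click fell, because it estimates attractiveness from the first position of each block. We ask how much this knowledge is worth. Our learner observes only its reward, the number of clicks. This happens when outcomes are logged per page, or when a conversion cannot be attributed to an item.

In the position-based model little is lost. The expected count is linear in the concatenated features of the list, so the problem is a linear bandit in dimension $Kd$. The general model presents two obstacles:

(a) A worse item receives fewer clicks, but it may send more users down the list. In the count, the second effect can mask the first.

(b) The last position cannot be masked, but it may rarely be examined. Shortening the list moves this position up, at the price of the clicks below the cut.

**Contribution.** We determine the cost of these obstacles.

- When all positions must be filled, the algorithm BlankRank has regret $\tilde O(K^{3/2}\sqrt d\,T^{1-1/(2K)})$. It removes the masking with *virtual blanks*, which are affine combinations of items with attractiveness zero.
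- When shorter lists are allowed, the algorithm TrimRank has regret $\tilde O_K(d^\beta T^{1-\beta})$.
- Both rates are optimal in $d$ and $T$, up to logarithms, when $L\ge T$ and $d\ge1+36\log L$. Regret of order $\sqrt T$, uniformly over item sets, is already impossible for $d=K=2$.

| | Feedback | Lists | Regret for fixed $K$ |
|---|---|---|---|
| Li et al. (2019) | clicked positions | length $K$ | $\tilde O(\sqrt{dT})$ |
| One arm per ranking | count | length $K$ | $O(\sqrt{L^KT})$ |
| Theorems 1 and 3 | count | length $K$ | $\tilde\Theta(\sqrt d\,T^{1-1/(2K)})$ |
| Theorems 2 and 3 | count | length at most $K$ | $\tilde\Theta(d^\beta T^{1-\beta})$ |

*Table 1. Regret in the general click model. Every rate is capped at $T$, and the lower bounds refer to the regime above.*

**Related work.** Algorithms for general click models (Zoghi et al., 2017; Lattimore et al., 2018; Li et al., 2019) observe the clicked positions, as do the minimax algorithms for the cascade model (Vial et al., 2022).

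The closest work on unattributed feedback is by Simchowitz et al. (2016). They identify the best $K$ Bernoulli arms from the maximum of their outcomes, which for independent arms is the cascade model with count feedback. They find that the arms occlude each other, at a cost that can be exponential in $K$, and note that pulling fewer arms can help. There the click model is known and there are no features. For independent arms, occlusion also shrinks the differences in reward along with the information. In our instances the information shrinks while the reward at stake does not.

When rewards are linear, observing only their sum preserves $\sqrt T$ regret (Rejwan and Mansour, 2020; Y. Du et al., 2025). Feedback on the top item alone leads to $T^{2/3}$ in an adversarial ranking model (Chaudhuri and Tewari, 2015). Finite partial monitoring games have no exponents between $1/2$ and $1$ other than $2/3$ (Bartók et al., 2014), although Lattimore (2022) constructs infinite games with every such exponent.

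Our lower bounds borrow two ideas. Hiding an item among nearly orthogonal vectors comes from work on misspecified linear models (S. Du et al., 2020; Lattimore et al., 2020). Signals that decay geometrically with depth appear in Weisz et al. (2021).

## 2 Preliminaries

**Notation.** Throughout, $L\ge K\ge2$, $T\ge2$ and $[n]=\{1,\dots,n\}$. Put
$$D=2d+2,\qquad \Lambda=10K\log(LT),\qquad M=2^K-1,\qquad \beta=\frac1{3-1/M}.$$

**Problem setup.** The item set $\mathcal L\subset\mathbb R^d$ is known and has $L$ elements. Item $a$ has attractiveness $\alpha(a)=\langle a,\theta_*\rangle\in[0,1]$, with $\theta_*$ unknown. For $P\subseteq\mathcal L$, let $\operatorname{range}(P)=\max_P\alpha-\min_P\alpha$.

A *list* is a nonempty sequence of at most $K$ distinct items, and a *ranking* is a list of length $K$. Position $k$ of list $A$ is clicked with probability $\chi(A,k)\alpha(A(k))$, where $\chi(A,k)\in[0,1]$ is unknown. Let $A^*=(a_1^*,\dots,a_K^*)$ hold the $K$ most attractive items in decreasing order, and let $\chi_k^*=\chi(A^*,k)$. We use the assumptions of Li et al. (2019).

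**Assumption 1.** $\chi(A,k)$ depends only on the set $\{A(1),\dots,A(k-1)\}$.

**Assumption 2.** $\chi(A,k)$ is nonincreasing in $k$.

**Assumption 3.** $\chi(A,k)\ge\chi_k^*$ for all $A$ and $k$.

By Assumption 1, the click probabilities of rankings determine those of shorter lists.

In round $t$ the learner shows $A_t$ and observes only the number of clicks $Y_t\in[0,K]$. Given the past, the law of $Y_t$ depends only on $A_t$. Its mean is
$$r(A_t)=\sum_k\chi(A_t,k)\alpha(A_t(k)).$$
Clicks within a round may be dependent. In the *full-list* game every $A_t$ must be a ranking. In the *short-list* game it may be any list.

**The learning objective.** With $r^*=r(A^*)$, the regret is $R_T=\mathbb E\sum_{t=1}^T(r^*-r(A_t))$. We call $r^*-r(A)$ the *gap* of $A$. The assumptions allow negative gaps. By Assumption 3, every ranking satisfies
$$r^*-r(A)\le\sum_{k=1}^K\chi_k^*\big(\alpha(a_k^*)-\alpha(A(k))\big).\tag{1}$$

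**Experimental design.** We explore with an affine version of the volumetric spanners of Hazan and Karnin (2016).

**Lemma 1.** *Every finite nonempty $P\subset\mathbb R^d$ has a spanner $w_1,\dots,w_D\in P$, with repetitions allowed, such that each $a\in P$ has coefficients $\lambda(a)\in\mathbb R^D$ satisfying*
$$\sum_i\lambda_i(a)w_i=a,\qquad\sum_i\lambda_i(a)=1,\qquad\|\lambda(a)\|_2\le1.$$

We also use successive elimination (Even-Dar et al., 2006) on a set $\mathcal C$ of rankings, written $\mathrm{Elim}(\mathcal C)$. Each sweep shows every surviving ranking once. After sweep $s$, a ranking is dropped if its average count trails the best average by more than $2K\sqrt{\Lambda/(2s)}$.

## 3 Algorithms

Both algorithms halt after round $T$, whichever step they are in.

### 3.1 Full lists

Let
$$\varepsilon=9\sqrt{KD}\,(\Lambda/T)^{1/(2K)},\qquad\text{so that}\qquad T\varepsilon^{2K}=(81KD)^K\Lambda.\tag{2}$$
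If $\varepsilon\ge1$, BlankRank plays arbitrarily. Otherwise, if $L\le2KD$, it runs Elim on all rankings.

In the remaining case, set $P_K=\mathcal L$. For $k=K,\dots,1$, let $W_k=(w_{k1},\dots,w_{kD})$ be a spanner of $P_k$ with coefficients $\lambda_{ki}$, and if $k\ge2$ let $P_{k-1}=P_k\setminus W_k$. Then $|P_1|>K$. The spanners are disjoint, so each $\mathbf i\in[D]^K$ gives a ranking $A_{\mathbf i}=(w_{1i_1},\dots,w_{Ki_K})$.

For $z\in P_1\times\dots\times P_K$, define
$$\Phi(z)=\sum_{\mathbf i\in[D]^K}\Big(\prod_{k=1}^K\lambda_{ki_k}(z_k)\Big)\,r(A_{\mathbf i}).\tag{3}$$
Consider the contribution of position $j$ to this sum. By Assumption 1 and Lemma 1, summing over $i_{j+1},\dots,i_K$ gives a factor of one, and summing over $i_j$ gives $\alpha(z_j)$. Hence $\Phi=\Phi_K$, where
$$\Phi_k(z_1,\dots,z_k)=\sum_{j=1}^k\xi_j(z_1,\dots,z_{j-1})\,\alpha(z_j)\tag{4}$$
for some real functions $\xi_j$ with $\xi_1=\chi_1^*$.

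Suppose that $(1-x)\alpha(p)+x\alpha(p')=0$. Then
$$(1-x)\Phi_k(\cdot,p)+x\Phi_k(\cdot,p')=\Phi_{k-1}.$$
This combination acts as a blank in position $k$, whatever the examination function. After $K-1$ such steps only $\chi_1^*\alpha$ remains. The following routine chooses $p,p'$ from the data and guesses $x$. It outputs *scores*, which are functions on $P_1$.

> **Peel$(k,f)$**, for $f:P_1\times\dots\times P_k\to\mathbb R$
>
> 1. If $k=1$, output $f$ and return.
> 2. Find $s\in P_1\times\dots\times P_{k-1}$ and $p,p'\in P_k$ that maximise $f(s,p')-f(s,p)$.
> 3. Output $f(s,\cdot)$ and $-f(s,\cdot)$, restricted to $P_1$.
> 4. For each $x\in\varepsilon\mathbb Z$ with $|x|\le2/\varepsilon$, call Peel$(k-1,f_x)$ with $f_x=(1-x)f(\cdot,p)+xf(\cdot,p')$.

> **BlankRank.** For $m=1,2,4,\dots$, put $n=mD^K$ and $\eta=K\varepsilon\sqrt{T/n}$.
>
> 1. Make $m$ sweeps through $[D]^K$, showing each $A_{\mathbf i}$. Define $\hat\Phi$ by (3), with $r(A_{\mathbf i})$ replaced by the average count for index $\mathbf i$.
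> 2. Call Peel$(K,\hat\Phi)$. For each score, take its $K$ highest items together with $\mathcal L\setminus P_1$, and form all rankings of these items. Let $\mathcal C$ be the set of rankings formed.
> 3. Run $\mathrm{Elim}(\mathcal C)$ for $n$ rounds.
> 4. If the average count in Step 3 exceeds that in Step 1 by at least $3\eta$, run $\mathrm{Elim}(\mathcal C)$ afresh for all remaining rounds.

The exploration design never changes. When it is expensive, the items differ widely in attractiveness. Blanks are then easier to form, and exploration can end early.

### 3.2 Short lists

TrimRank keeps a head $H$ of $h=|H|$ items known to be the best, and a pool $P$ of candidates for the other positions. Initially $H=\emptyset$ and $P=\mathcal L$. This splitting follows the algorithms for general click models cited above. The new issue is where to cut the list.

> **TrimRank.** For $\varepsilon=1,\frac12,\frac14,\dots$, put $u=\varepsilon^{1/M}$, $b_i=u^{2^{i-1}-1}$ and $m_i=\lceil8K^2\Lambda/(\varepsilon b_i)^2\rceil$.
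>
> 1. If $|P|\le3K$, run Elim on all rankings of $H\cup P$ for the remaining rounds. Otherwise choose three disjoint lists $U^1,U^2,U^3$, each of $K-h$ items of $P$.
> 2. Run Elim for $\lceil\Lambda/\varepsilon^2\rceil$ rounds on the rankings $(\pi,U^1)$, where $\pi$ ranges over the orderings of $H$. Fix $\pi$ to be the ordering shown last. If $\varepsilon\le\varepsilon_*:=(d\Lambda/T)^\beta$, show $(\pi,U^1)$ for the remaining rounds.
> 3. For each $j\in[3]$ and $i\in[K-h]$, run experiment $(j,i)$. It makes $m_i$ sweeps through a spanner of $P\setminus U^j$. For each spanner element $w$, it shows the *probe* $(\pi,U^j(1),\dots,U^j(i-1),w)$ and then the *reference* $(\pi,U^j)$. Its *deficit* is the total count of its references minus that of its probes. Abort the experiment if the deficit exceeds $4KDm_ib_{i+1}$.
> 4. For each completed experiment $(j,i)$, put $g(a)=\sum_l\lambda_l(a)\bar Y_l$ for $a\in P\setminus U^j$, where $\bar Y_l$ is the average count of the $l$th probe. Declare that $a$ *beats* $a'$ if $g(a)-g(a')>\varepsilon b_i/2$.
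> 5. Delete from $P$ all items beaten by at least $K-h$ items. Then move to $H$ a largest set $S\subset P$ with $|S|<K-h$ whose members all beat every member of $P\setminus S$.

The thresholds satisfy
$$b_1=1,\qquad b_{i+1}=ub_i^2,\qquad b_{K+1}=\varepsilon.\tag{5}$$
Experiment $(j,i)$ lasts about $d/(\varepsilon b_i)^2$ rounds and may lose about $b_{i+1}$ per round, so (5) gives every cut the same budget. A similar squaring recursion sets the batch sizes of Perchet et al. (2016).

**Running time.** We have not optimised computation. In particular, Peel searches over $K$-tuples of items.

## 4 Regret Analysis

**Theorem 1.** *There is a universal constant $C$ such that, in the full-list game, BlankRank satisfies*
$$R_T\le CK^{3/2}\sqrt d\;T^{1-\frac1{2K}}\big(\log(LT)\big)^{\frac1{2K}}.$$

**Theorem 2.** *There is a constant $C_K$, depending only on $K$, such that in the short-list game TrimRank satisfies*
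$$R_T\le C_K\big(d\log(LT)\big)^\beta\,T^{1-\beta}.$$

Every statistic the algorithms estimate is a linear combination of counts. Its *error* is its distance from the same combination with each $Y_t$ replaced by $r(A_t)$.

**Definition 1.** The failure event $F$ is the event that one of the following bounds is violated.

- Each average in Elim, and each value $\hat\Phi(z)$ or $g(a)$, computed from $m$ sweeps has error at most $K\sqrt{\Lambda/(2m)}$.
- Each average in Step 4 of BlankRank has error at most $K\sqrt{\Lambda/(2n)}$.
- Each deficit after $n$ pairs of rounds has error at most $K\sqrt{n\Lambda}$.

The lemmas below are proved in Appendices A and B.

**Lemma 2.** $\mathbb P(F)\le1/T$.

**Lemma 3.** *On $F^c$, the first $n$ rounds of $\mathrm{Elim}(\mathcal C)$ lose at most $8K\sqrt{|\mathcal C|n\Lambda}$ in total against $\max_{\mathcal C}r$. The $n$th ranking shown loses at most $4K\sqrt{|\mathcal C|\Lambda/n}$.*

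**Lemma 4.** *Every candidate set of BlankRank has $|\mathcal C|\le\varepsilon^2T/\Lambda$. If $\Delta=\operatorname{range}(\mathcal L)>0$, then on $F^c$,*
$$r^*-\max_{\mathcal C}r\le K\varepsilon\max\Big\{1,\ \frac\varepsilon\Delta\sqrt{\frac Tn}\Big\}.$$

**Lemma 5.** *On $F^c$, each phase of TrimRank begins with $h<K$ and*
$$H=\{a_1^*,\dots,a_h^*\},\qquad a_{h+1}^*,\dots,a_K^*\in P,\qquad\chi_{h+1}^*\operatorname{range}(P)\le2K\varepsilon.$$

By Lemma 2, the event $F$ contributes at most $K$ to the regret. In both proofs we therefore work on $F^c$.

**Proof of Theorem 1.** By (2), it suffices to bound the sum of the gaps by a constant times $K\varepsilon T$. If $\Delta\le\varepsilon$, this follows from (1). So assume $\varepsilon<\Delta\le1$. If $L\le2KD$, there are at most $(2KD)^K\le\varepsilon^2T/\Lambda$ rankings, and Lemma 3 gives the bound.

Otherwise, consider a phase that completes Step 1, so that $n\le T$. By Lemma 4, some candidate has gap at most $\eta$. By Lemma 3, the gaps in Step 3 sum to at most
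$$n\eta+8K\varepsilon\sqrt{Tn}=9n\eta.$$
Let $\bar r$ be the average of $r(A_{\mathbf i})$ over $\mathbf i$. Since $\Lambda\le\varepsilon^2T$, both averages in Step 4 have error at most $\eta$.

*Suppose the test in Step 4 fails.* Then
$$\bar r>(r^*-9\eta)-2\eta-3\eta=r^*-14\eta.$$
The complete sweeps in Step 1 of the next phase therefore cost at most $28n\eta$.

*Suppose the test succeeds.* Then $\max_{\mathcal C}r\ge\bar r+\eta$. If $\max_{\mathcal C}r\ge r^*$, some candidate has nonpositive gap. If not, (1) gives
$$K\Delta\ge r^*-\bar r\ge\eta=K\varepsilon\sqrt{T/n},$$
and Lemma 4 provides a candidate with gap at most $K\varepsilon$. In either case, Lemma 3 shows that the remaining rounds cost at most $9K\varepsilon T$.

It remains to count the first sweep and at most one unfinished sweep of Step 1. Together they cost at most $2KD^K\le2K\varepsilon T$. Since $n$ doubles between phases, the sum of all gaps is at most
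$$11K\varepsilon T+37K\varepsilon\sqrt T\sum_{\text{phases with }n\le T}\sqrt n\ \le\ 138K\varepsilon T.\qquad\square$$

**Proof of Theorem 2.** Here $O(\cdot)$ hides factors depending only on $K$. We may assume $\varepsilon_*<1$, since otherwise the bound is trivial.

Fix a phase. By Lemma 5 and (1), each ranking $(a_1^*,\dots,a_h^*,U^j)$ has gap at most $2K^2\varepsilon$. By Lemma 3, the run of Elim in Step 2 therefore costs $O(\Lambda/\varepsilon)$, and $\pi$ loses $O(\varepsilon)$ against the sorted ordering of $H$. By Assumption 1, this loss does not depend on the items that follow $H$. Thus all three references have gap at most $O(\varepsilon)$.

The cost of experiment $(j,i)$ is its length times the gap of its reference, plus its deficit with counts replaced by means. The observed deficit never exceeds $4KDm_ib_{i+1}+K$, and its error is at most
$$K\sqrt{Dm_i\Lambda}\le KDm_i\varepsilon\le KDm_ib_{i+1}.\tag{6}$$
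An unpaired final round adds at most $K$. By (5), the experiment costs
$$O(Dm_ib_{i+1})=O(d\Lambda u/\varepsilon^2)=O(d\Lambda\,\varepsilon^{1/M-2}).$$
A phase has at most $3K$ experiments, and this bound also covers Step 2.

Every phase has $\varepsilon>\varepsilon_*/2$. Summing the geometric series gives $O(d\Lambda\varepsilon_*^{1/M-2})$, which is $O(\varepsilon_*T)$ because $\varepsilon_*^{3-1/M}=d\Lambda/T$. Finally, committing in Step 2 costs $O(\varepsilon_*T)$. Committing in Step 1 costs $O(\sqrt{T\Lambda})$, which is $O(\varepsilon_*T)$ since $\beta\le1/2$. $\square$

## 5 Lower Bounds

**Theorem 3.** *Let $d\ge1+36\log L$. There is a set of $L$ items in $\mathbb R^d$ on which every learner, in some environment satisfying Assumptions 1–3, has*
$$R_T\ge c\min\Big\{T,\ \sqrt{LT},\ \sqrt{\tfrac d{\log L}}\;T^{1-\frac1{2K}}\Big\}\qquad\text{in the full-list game,}$$
$$R_T\ge\frac c{K^2}\min\Big\{T,\ \sqrt{LT},\ \big(\tfrac d{\log L}\big)^\beta\,T^{1-\beta}\Big\}\qquad\text{in the short-list game.}$$
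*Here $c>0$ is a universal constant.*

**Theorem 4.** *Fix $d,K\ge2$. For all large $T$ there is a finite item set in $\mathbb R^d$ on which every learner has worst-case regret at least $c_{d,K}T^{1-\gamma}$, where $c_{d,K}>0$ and*
$$\gamma=\frac{4K+d-1}{2K(d+3)}\ \text{ for full lists},\qquad\gamma=\frac{d+3}{8+(d-1)/\beta}\ \text{ for short lists}.$$

Both values of $\gamma$ are below $1/2$. They tend to $1/(2K)$ and $\beta$ as $d$ grows.

The construction has two parts. Let $0<\varepsilon,\delta\le1/2$. An item set $\{a_1,\dots,a_L\}$ is an *$(\varepsilon,\delta)$-haystack* if for every $i$ there is a $\theta_i$ with
$$4\langle a_i,\theta_i\rangle=1+\varepsilon,\qquad4\langle a_j,\theta_i\rangle\in[1-\delta,1]\quad\text{for }j\ne i.$$
The differences among the ordinary items point towards $a_i$. The examination function will hide them.

A *mask* is a sequence of functions $G_k:[0,\delta]^k\to[0,1]$, for $0\le k<K$, such that:

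- each $G_k$ is symmetric and nondecreasing in each argument;
- $G_0=1$ and $G_k(y_1,\dots,y_k)\le\frac12G_{k-1}(y_1,\dots,y_{k-1})$;
- $Q_k(y)=\sum_{j=1}^kG_{j-1}(y_1,\dots,y_{j-1})(1-y_j)$ is symmetric for each $k\le K$.

Each $Q_k$ is nonincreasing in its last argument, and hence in all of them. Put
$$c_k=G_{k-1}(0,\dots,0),\qquad c_{K+1}=0,\qquad s_k=Q_k(0,\dots,0)-Q_k(\delta,\dots,\delta).$$

**Lemma 6.** *Given an $(\varepsilon,\delta)$-haystack and a mask, every learner has, in some environment satisfying Assumptions 1–3,*
$$R_T\ge2^{-10}\min\Big\{\varepsilon T,\ \frac L\varepsilon,\ \min_k\frac{\varepsilon+c_{k+1}}{s_k^2}\Big\},$$
*where $k$ ranges over the permitted list lengths.*

For full lists we use the *product mask* $G_k(y)=y_1\cdots y_k$. It has $Q_k(y)=1-y_1\cdots y_k$, so the third term in Lemma 6 is $\varepsilon\delta^{-2K}$. For short lists, the mask must make every cut expensive relative to what it reveals.

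**Lemma 7.** *If $\delta\le1/(6K^2)$ and $K\delta^2\le\varepsilon$, there is a mask with*
$$\frac{\varepsilon+c_{k+1}}{s_k^2}\ge\frac{\varepsilon^{1/M}}{54K^3\delta^2}\qquad\text{for all }k\in[K].$$

Both lemmas are proved in Appendix C.

**Proof of Theorem 3.** Let $\rho=2\sqrt{\log L/(d-1)}\le1/3$. Draw $v_1,\dots,v_L$ independently and uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}$. By Hoeffding's inequality, a given pair has $|\langle v_i,v_j\rangle|>\rho$ with probability at most $2/L^2$. We can therefore fix vectors for which no pair does.

Set $a_j=(1,v_j)$ and choose $\theta_i$ so that
$$4\langle a_j,\theta_i\rangle=1+\frac{\varepsilon}{1-\rho}\big(\langle v_i,v_j\rangle-\rho\big).$$
This is an $(\varepsilon,\delta)$-haystack with $\delta=3\rho\varepsilon\le\varepsilon$.

For full lists, take the product mask and
$$\varepsilon=\min\big\{\tfrac12,\ \sqrt{L/T},\ T^{-1/(2K)}/(3\rho)\big\}.$$
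For short lists, take the mask of Lemma 7 and
$$\varepsilon=\min\big\{\tfrac1{6K^2},\ \sqrt{L/T},\ (486K^3\rho^2T)^{-\beta}\big\}.$$
The hypotheses of Lemma 7 hold because $\delta\le\varepsilon\le1/(6K^2)$. In both cases the minimum in Lemma 6 equals $\varepsilon T$, which gives the stated bounds. $\square$

**Proof of Theorem 4.** Let $\varepsilon\le\delta\le1/2$. By a volume argument, a cap of diameter $\sqrt{2\delta}$ on the unit sphere of $\mathbb R^d$ contains $L\ge c_d(\delta/\varepsilon)^{(d-1)/2}$ points at pairwise distance at least $\sqrt{2\varepsilon}$. With $\theta_i=(1+\varepsilon)a_i/4$ they form an $(\varepsilon,\delta)$-haystack.

Take $\varepsilon=T^{-\gamma}$. For full lists, use the product mask and $\delta=T^{-1/(2K)}$. For short lists, use Lemma 7 and $\delta^2=\varepsilon^{1/M-1}/T$. In both cases the definition of $\gamma$ gives
$$(\delta/\varepsilon)^{(d-1)/2}=\varepsilon^2T\to\infty.$$
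For large $T$ we thus have $L\ge K$ and $\varepsilon\le\delta\le1/(6K^2)$. For short lists we also have $K\delta^2/\varepsilon\le K/(\varepsilon^2T)\le1$. All three terms in Lemma 6 are at least a positive constant, depending on $d$ and $K$, times $\varepsilon T$. $\square$

## 6 Discussion

**Assumptions.** The full-list lower bound uses a single click model, which may be revealed to the learner. The user reads from the top. At item $a$ she clicks and leaves with probability $\alpha(a)$, moves on with probability $(1-4\alpha(a))_+$, and otherwise leaves. This is a cascade with abandonment, of the kind studied by Kempe and Mahdian (2008). By Theorem 1, an unknown examination function satisfying Assumptions 1–3 is essentially no harder. In all our hard instances $A^*$ maximises $r$, so the lower bounds do not exploit the choice of benchmark.

**Open questions.** For full lists and $L\ge T$, Theorems 1 and 3 differ by $K^{3/2}$ and logarithms. For short lists we have not optimised the dependence on $K$. We do not know whether the exponents of Theorem 4 are tight, nor the rate when $L$ is much smaller than $T$. Finally, our hard users click at most once. With conditionally independent clicks, higher moments of the count carry extra information, and the rates may be smaller.

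## A Spanners and Concentration

**Proof of Lemma 1.** We use the exchange argument of Bhaskara et al. (2023). Write $\bar a=(a,1)$ and work in the span of these vectors, which has dimension at most $D/2$. Choose $w_1,\dots,w_D$ to maximise the determinant of $V=\sum_i\bar w_i\bar w_i^\top$.

The numbers $\bar w_i^\top V^{-1}\bar w_i$ sum to the dimension, so one of them is some $\tau\le1/2$. Replacing that $w_i$ by $a$ multiplies the determinant by
$$(1-\tau)(1+\bar a^\top V^{-1}\bar a)+(\bar a^\top V^{-1}\bar w_i)^2\le1.$$
Hence $\bar a^\top V^{-1}\bar a\le1$. Take $\lambda_i(a)=\bar w_i^\top V^{-1}\bar a$. Then $\sum_i\lambda_i(a)\bar w_i=\bar a$ and $\|\lambda(a)\|_2^2=\bar a^\top V^{-1}\bar a$. $\square$

**Proof of Lemma 2.** Condition on the history at the start of a run of Elim, an exploration step or an experiment, and imagine it continued without interruption. By the Hoeffding–Azuma inequality, each bound in Definition 1 fails with probability at most $2e^{-\Lambda}$. For $\hat\Phi$ this uses that the coefficient vector in (3) is a tensor product of vectors of norm at most one.

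At most $T$ such subroutines are started, and each involves at most $2L^KT$ bounds. So $\mathbb P(F)\le4L^KT^2e^{-\Lambda}\le1/T$. $\square$

**Proof of Lemma 3.** On $F^c$ a best ranking is never dropped, and each survivor of sweep $s$ loses at most $4K\sqrt{\Lambda/(2s)}$. A ranking shown in sweep $s\ge1$ therefore loses at most $4K\sqrt{\Lambda/s}$. Summing over its appearances and applying Cauchy–Schwarz gives the first claim. The second holds because round $n$ lies in a sweep $s\ge n/|\mathcal C|$. $\square$

## B Proofs of Technical Lemmas

Call a score $g$ *$e$-accurate* if, for all $a,a'\in P_1$,
$$g(a')\ge g(a)\quad\Longrightarrow\quad\chi_1^*\big(\alpha(a)-\alpha(a')\big)\le e.$$
Let $\Delta_k=\operatorname{range}(P_k)$, so that $\Delta_1\le\dots\le\Delta_K=\Delta\le1$.

**Lemma 8.** *Suppose $k\ge2$, $\Delta_k\ge\varepsilon$ and $\|f-\Phi_k\|_\infty\le\sigma$. Then either Step 3 of Peel$(k,f)$ outputs an $\varepsilon$-accurate score, or some $x$ in Step 4 satisfies $\|f_x-\Phi_{k-1}\|_\infty\le9\sigma/\Delta_k$.*

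**Proof.** Let $\mu=\max|\xi_k|$. By (4), for every $x$,
$$\|f_x-\Phi_{k-1}\|_\infty\le(1+2|x|)\sigma+\mu\,\big|(1-x)\alpha(p)+x\alpha(p')\big|.\tag{7}$$
If $\mu\Delta_k\le8\sigma$, then $x=0$ gives error at most $\sigma+\mu\le9\sigma/\Delta_k$.

Now assume $\mu\Delta_k>8\sigma$. The objective in Step 2 is within $2\sigma$ of $\xi_k(s)(\alpha(p')-\alpha(p))$, whose maximum is $\mu\Delta_k$. The chosen triple thus satisfies
$$\xi_k(s)\big(\alpha(p')-\alpha(p)\big)\ge\mu\Delta_k-4\sigma>\mu\Delta_k/2.$$
Consequently $|\xi_k(s)|>\mu/2$ and $|\alpha(p')-\alpha(p)|>\Delta_k/2$.

If $\mu\varepsilon\ge4\sigma$, take $g=\operatorname{sign}(\xi_k(s))f(s,\cdot)$. Then $g(a')\ge g(a)$ implies $|\xi_k(s)|(\alpha(a)-\alpha(a'))\le2\sigma$. This gives $\alpha(a)-\alpha(a')\le4\sigma/\mu\le\varepsilon$, so $g$ is $\varepsilon$-accurate.

If $\mu\varepsilon<4\sigma$, consider the exact blank $x_0=\alpha(p)/(\alpha(p)-\alpha(p'))$. It has $|x_0|\le2/\Delta_k\le2/\varepsilon$. Round it towards zero to $x\in\varepsilon\mathbb Z$. Then $|(1-x)\alpha(p)+x\alpha(p')|\le\varepsilon$, and the right side of (7) is at most $\sigma+4\sigma/\Delta_k+4\sigma\le9\sigma/\Delta_k$. $\square$

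**Proof of Lemma 4.** A call to Peel with $k\ge2$ outputs two scores and makes at most $5/\varepsilon^2$ recursive calls. By induction there are at most $(7/\varepsilon^2)^{K-1}$ scores. Each produces at most $(2KD)^K$ rankings. By (2),
$$|\mathcal C|\le(14KD)^K\varepsilon^{2-2K}\le\varepsilon^2T/\Lambda.$$

We next show that some score is $e$-accurate, where $e=\varepsilon\max\{1,(\varepsilon/\Delta)\sqrt{T/n}\}$. If $\Delta_1<\varepsilon$, every score is. Otherwise $\Delta_k\ge\varepsilon$ for all $k$. On $F^c$, equation (2) and $K\le K^{K/2}$ give
$$\|\hat\Phi-\Phi_K\|_\infty\le K\sqrt{D^K\Lambda/n}\le(\varepsilon/9)^K\sqrt{T/n}.$$
Apply Lemma 8 for $k=K,\dots,2$. Either an $\varepsilon$-accurate score is output on the way, or we reach a score $f$ with
$$\|f-\chi_1^*\alpha\|_\infty\le\frac{9^{K-1}}{\Delta\,\varepsilon^{K-2}}\Big(\frac\varepsilon9\Big)^K\sqrt{\frac Tn}=\frac{\varepsilon^2}{9\Delta}\sqrt{\frac Tn}\le\frac e2.$$
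Such a score is $e$-accurate.

Let $S$ be the $K$ highest items under an $e$-accurate score. In $A^*$, replace each item of $P_1\setminus S$ by a distinct item of $S$ that is not in $A^*$. There are enough of these because $|S|=K$. The resulting ranking belongs to $\mathcal C$. By (1) and $\chi_k^*\le\chi_1^*$, its gap is at most $Ke$. $\square$

**Proof of Lemma 5.** The claims hold initially. Assume them at the start of a phase that reaches Step 5. Fix $j$ and let $\kappa_i$ be the examination probability of position $h+i$ in $(\pi,U^j)$, with $\kappa_{K-h+1}=0$. By Assumption 1, $\kappa_1=\chi_{h+1}^*$.

*Declared comparisons are correct.* In experiment $(j,i)$, the probe ending in $w$ has mean $r_0+\kappa_i\alpha(w)$, where $r_0$ does not depend on $w$. If the experiment completes, Lemma 1 and the choice of $m_i$ give
$$|g(a)-r_0-\kappa_i\alpha(a)|\le\varepsilon b_i/4\qquad\text{for all }a\in P\setminus U^j.\tag{8}$$
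Hence $a$ beats $a'$ only if $\alpha(a)>\alpha(a')$.

*Large differences are declared.* Suppose $a,a'\in P$ and $\chi_{h+1}^*(\alpha(a)-\alpha(a'))>\varepsilon$. Choose $j$ so that $U^j$ contains neither item. Let $i\le K-h$ be the largest index with $\kappa_i\ge b_i\kappa_1$, which exists because $b_1=1$. Then $\kappa_{i+1}\le b_{i+1}$.

In experiment $(j,i)$, the mean of the reference exceeds that of any probe by at most
$$\kappa_i\operatorname{range}(P)+K\kappa_{i+1}\le2K\varepsilon+Kb_{i+1}\le3Kb_{i+1}.$$
Together with (6), this shows that the experiment is not aborted. Since $\kappa_i(\alpha(a)-\alpha(a'))>\varepsilon b_i$, inequality (8) shows that $a$ beats $a'$.

*The update preserves the claims.* For $h<k\le K$, at most $k-h-1$ items of $P$ are strictly better than $a_k^*$. So $a_k^*$ is not deleted, and the set moved to the head is $\{a_{h+1}^*,\dots,a_{h'}^*\}$ for some $h\le h'<K$.

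For $h'<k<K$ we have $\chi_{h+1}^*(\alpha(a_k^*)-\alpha(a_{k+1}^*))\le\varepsilon$, since otherwise the larger set $\{a_{h+1}^*,\dots,a_k^*\}$ could have been moved. Every surviving item $a$ has $\chi_{h+1}^*(\alpha(a_K^*)-\alpha(a))\le\varepsilon$, since otherwise $K-h$ items would beat it. The new pool $P'$ therefore satisfies
$$\chi_{h'+1}^*\operatorname{range}(P')\le\chi_{h+1}^*\operatorname{range}(P')\le K\varepsilon.$$
This is the claim for the next phase. $\square$

## C Proofs for the Lower Bounds

**Proof of Lemma 6.** *The environments.* In environment $i$, let $\theta_*=\theta_i$ and $y(a)=(1-4\alpha(a))_+\in[0,\delta]$. Define
$$\chi(A,k)=G_{k-1}\big(y(A(1)),\dots,y(A(k-1))\big).$$
Symmetry gives Assumption 1. The halving property gives Assumption 2 and $\chi(A,k)\le2^{1-k}$. Monotonicity gives Assumption 3, because $A^*$ lists the smallest values of $y$ in order.

For a list $A$ of length $k$, let $\omega_i(A)$ be the examination probability of the position holding $a_i$, or zero if $a_i$ is absent. Then
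$$4r_i(A)=Q_k(y(A))+\varepsilon\,\omega_i(A).\tag{9}$$
In particular $r_i(A)\in[1/8,5/8]$. We may thus take the clicks to be mutually exclusive, so that the count is Bernoulli with mean $r_i(A)$.

*The cost of a round.* Extend $A$ to a ranking $A'$. Since $Q_K$ is symmetric and nonincreasing,
$$Q_K(y(A^*))\ge Q_K(y(A'))\ge Q_k(y(A))+c_{k+1}/2.$$
Also $\omega_i(A^*)=1$, while $\omega_i(A)\le1/2$ unless $A(1)=a_i$. Hence all gaps are nonnegative, and
$$r_i(A^*)-r_i(A)\ge\tfrac18(\varepsilon+c_{k+1})\qquad\text{whenever }A(1)\ne a_i.\tag{10}$$

*The information in a round.* Let $\mathbb P_0$ be the law of the interaction when every list of length $k$ returns a Bernoulli count with mean $Q_k(0)/4$. We use (9), the inequality $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ and the bound $\sum_i\omega_i(A)^2\le4/3$. They give
$$\frac1L\sum_{i=1}^L\mathrm{kl}\big(Q_k(0)/4,\ r_i(A)\big)\le\frac47\Big(s_k^2+\frac{4\varepsilon^2}{3L}\Big)\le s_k^2+\frac{\varepsilon^2}L.\tag{11}$$

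*Change of measure.* We apply the averaging argument of Auer et al. (2002) at a stopping time. Let $16B$ be the minimum in the statement of the lemma, and put $\nu_t=\varepsilon+c_{|A_t|+1}$. In round $t$, the right side of (11) is at most $\nu_t/(8B)$.

Let $\tau$ be the first round with $\sum_{t\le\tau}\nu_t\ge B$. Then $\tau\le T$, since $B\le\varepsilon T$. Stop the history just after $A_\tau$ is chosen. As $\sum_{t<\tau}\nu_t<B$, the chain rule shows that $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ for the stopped history is at most $1/8$ on average over $i$.

Let $E_i$ be the event that rounds with $A_t(1)=a_i$ carry more than half of $\sum_{t\le\tau}\nu_t$. These events are disjoint and are determined by the stopped history. By Pinsker's and Jensen's inequalities,
$$\frac1L\sum_i\mathbb P_i(E_i)\le\frac1L+\frac14\le\frac34.$$
Outside $E_i$, inequality (10) shows that the gaps in environment $i$ sum to at least $B/16$. Some environment therefore has $R_T\ge B/64$. $\square$

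**Proof of Lemma 7.** Put $u=\varepsilon^{1/M}/(6K)$. Define $c_1=1$ and $c_{k+1}=c_k\max\{uc_k,K\delta\}$ for $k<K$. Then
$$K\delta\le c_{k+1}/c_k\le1/(6K)\qquad\text{for }k<K.\tag{12}$$

We claim that $\varepsilon+c_{k+1}\ge uc_k^2$ for all $k\in[K]$. For $k<K$ this is immediate. For $k=K$, if the maximum always equals its first argument, then $uc_K^2=u^M\le\varepsilon$. Otherwise $c_K\le K\delta$, and $uc_K^2\le K\delta^2\le\varepsilon$.

It remains to build a mask with these values $c_k$ and with $s_k\le3K\delta c_k$. Let $\psi$ be the linear functional on polynomials in $q$ of degree less than $K$ given by $\psi(q^k)=c_{k+1}$. Define
$$G_k(y)=\psi\Big(\prod_{j=1}^k\big(q+(1-q)y_j\big)\Big).$$
This function is symmetric, and $G_k(0)=c_{k+1}$. Since $1-(q+(1-q)y_j)=(1-q)(1-y_j)$, the sum defining $Q_k$ telescopes to
$$Q_k(y)=\psi\left(\frac{1-\prod_{j=1}^k(q+(1-q)y_j)}{1-q}\right),$$
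which is also symmetric.

Let $e_i$ denote the elementary symmetric polynomials. Expanding the product gives
$$G_k(y)=\sum_{i=0}^ke_i(y)\sum_{l=0}^i(-1)^l\binom il c_{k-i+l+1}.$$
By (12), the terms of the inner alternating sum decrease in absolute value. That sum therefore lies between $0$ and $c_{k-i+1}\le c_{k+1}(K\delta)^{-i}$. Thus $G_k$ is nondecreasing in each argument, and
$$c_{k+1}\le G_k(y)\le c_{k+1}\sum_{i=0}^k\binom kiK^{-i}\le3c_{k+1}.$$
In particular $G_k\le3c_{k+1}\le c_k/2\le G_{k-1}/2$, so the functions $G_k$ form a mask.

Finally, $|\partial Q_k/\partial y_k|=G_{k-1}\le3c_k$. By symmetry the same bound holds in every coordinate, so $s_k\le3K\delta c_k$. Hence
$$\frac{\varepsilon+c_{k+1}}{s_k^2}\ge\frac{u}{9K^2\delta^2}=\frac{\varepsilon^{1/M}}{54K^3\delta^2}.\qquad\square$$
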